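# How much equity of exposure can an envy-free recommender system offer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems are asked to be fair both to their users and to the items they display. Do et al. (2022) showed that envy-freeness for users can conflict with equity of exposure, which makes the exposure of each item category proportional to its relevance. We determine how much equity can be kept. With $S$ categories of equal size, the largest fraction of its equitable exposure that an envy-free system can always guarantee to each category is exactly $1/\log(S!\,e^S/S^S)\sim 2/\log S$, provided the system may leave the slot empty. Forbidding empty slots adds at most one to the denominator. We give an explicit optimal rule, an exact formula for arbitrary category sizes, and the exact trade-off with user utility. For the probabilistic criterion used in audits, we find a sharp threshold. If a fraction $\lambda$ of users is exempt and the others may each envy a fraction $\gamma$ of users, full equity is achievable when $\gamma+\lambda\ge1$, while the logarithmic loss persists whenever $\gamma+\lambda<1$.

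## 1 Introduction

A recommendation is an opportunity for the user who receives it and for the producer whose item is shown. On the producers' side, a standard requirement is *equity of exposure*: each category of items should be displayed in proportion to its relevance (Singh and Joachims 2018; Biega et al. 2018). On the users' side, Do et al. (2022) proposed to audit for *envy-freeness*: nobody should be better served by someone else's recommendations.

Their Proposition 1 compares the two sides. Optimal policies under parity of exposure are envy-free, whereas optimal policies under equity of exposure need not be. The proof is a counterexample with two users. It leaves open whether the conflict is a minor defect, which a slightly different policy would repair, or a serious obstruction.

We ask: *what fraction of its equitable exposure can be promised to every category, for every user, by a system that must be envy-free?*

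The difficulty comes from lukewarm interest. Equity forces the system to show a user some items that she only partly likes. A second user, who likes these items slightly more, must then be given at least as much utility as that policy would offer him, and this requirement accumulates along chains of users. We identify the worst chain, and show that chains are the only obstruction when empty slots are allowed.

Our contributions are twofold. **(1)** We compute the optimal fraction for all category sizes, and give a rule, STAIR, that attains it using only the preferences of the user being served. **(2)** We analyze the relaxations that audits certify. A tolerance $\epsilon$ on envy buys only $O(\epsilon)$ equity beyond the logarithmic rate. Exempting fixed fractions of users and comparisons does not change that rate until $\gamma+\lambda$ reaches one.

Sec. 2 reviews related work and Sec. 3 defines the problem. Sec. 4 presents STAIR and the results, and Sec. 5 gives numerical values. All proofs are in App. A.

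## 2 Related work

**Two-sided fair recommendation.** The closest work is Proposition 1 of Do et al. (2022), which is qualitative. Patro et al. (2020) combine approximate envy-freeness with a minimum exposure for producers that does not depend on relevance. Saito and Joachims (2022) show that exposure-based fairness creates envy between *items*, while we study envy between users. Seputis et al. (2026) study the cost of producer fairness in consumer utility. We know of no earlier bound on the equity that is compatible with envy-freeness.

**Truthfulness and convexity.** A rule that is envy-free on all populations is a truthful mechanism for one agent without money. Such rules are subgradients of convex functions (McCarthy 1956; Savage 1971), and their constraints can be summed along paths and cycles (Rockafellar 1970; Rochet 1987). We use these classical ideas throughout. What is specific to our problem is that the lower bound given by paths is itself convex, and can be computed. Our empty slot plays a role similar to the discarded resources of Cole et al. (2013).

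**Randomized social choice.** The harmonic rule of Boutilier et al. (2015) gives the $i$-th ranked alternative a probability proportional to $1/i$. It provides a natural baseline here (Sec. 3.2). STAIR improves on it by an asymptotic factor of two.

## 3 Equitable envy-free recommendations

### 3.1 Framework

We use the model of Do et al. (2022). The items $\mathcal A$ are partitioned into categories $\mathcal A_1,\dots,\mathcal A_S$ of sizes $n_1\le\dots\le n_S$. We write $N_s=n_1+\dots+n_s$ and $N_0=0$. Each user $m\in[M]$ has a relevance vector $\rho^m\in[0,1]^{\mathcal A}$ and receives a policy $\pi^m$, which is a distribution over items. Her utility for a policy $\pi$ is $u^m(\pi)=\langle\rho^m,\pi\rangle$.

We work with a single context. The guarantees of Theorems 1 and 2 extend to several contexts by applying the rules in each context separately. Logarithms are natural unless a base is shown.

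User $m$ *$\epsilon$-envies* user $n$ if $u^m(\pi^n)>u^m(\pi^m)+\epsilon$. The system is *$\epsilon$-envy-free* if this never happens, and *envy-free* if this holds with $\epsilon=0$. It is *$(\epsilon,\gamma,\lambda)$-envy-free* if at least $(1-\lambda)M$ users each $\epsilon$-envy at most $\gamma M$ users.

### 3.2 $c$-equitable recommendations

Let $x^m_s$ be the average of $\rho^m$ over $\mathcal A_s$. Equity of exposure prescribes for category $s$ the share $\varphi_s(x^m)$, where

$$\varphi_s(x)=\frac{n_sx_s}{\sum_{t}n_tx_t},\qquad \varphi(0)=0 .$$

**Definition 1.** A system is *$c$-equitable* if $\pi^m(\mathcal A_s)\ge c\,\varphi_s(x^m)$ for all users $m$ and categories $s$.

The case $c=1$ is the constraint of Do et al. (2022). Let $c^*(\epsilon)$ be the supremum of all $c$ such that every finite population admits a $c$-equitable, $\epsilon$-envy-free system. Let $c^\circ(\epsilon)$ be the same quantity when the system may *abstain*, meaning that policies have total mass at most one. Abstaining amounts to showing an extra item that is irrelevant to everyone. Clearly $c^*(\epsilon)\le c^\circ(\epsilon)$.

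*Remark.* Suppose that the sizes are equal, and let $H_S=\sum_{i\le S}1/i$. The harmonic rule gives a user's $i$-th best category the exposure $1/(iH_S)$, spread uniformly over its items. It is envy-free, because all users receive permutations of one vector. It is $1/H_S$-equitable, because the $i$-th largest share is at most $1/i$. No rule that sees only the user's ranking does better, since for each $i$ that share can be arbitrarily close to $1/i$.

## 4 Reconciling envy-freeness and equity

### 4.1 The equivalent path problem

Consider a user with profile $x$, and another whose profile is larger by $dx_s$ in category $s$. The second user values the policy of the first by at least $c\,\varphi_s(x)\,dx_s$ more than its owner does. Without envy, his own utility must be larger by that amount. This motivates the following definition.

A *staircase* to $x\in\mathbb R_+^S$ is a path from $0$ to $x$ made of finitely many moves, each of which increases one coordinate. Its *work* is the sum over moves of $\int\varphi_s\,dx_s$, where $s$ is the moving coordinate.

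The simplest staircases raise each coordinate once, in some order $\sigma$. Let $f(y,z)=y-z\log(1+y/z)$, with $f(y,0)=y$. The work of such a staircase is

$$h_\sigma(x)=\sum_{i=1}^S\frac{1}{n_{\sigma(i)}}\,f\Big(n_{\sigma(i)}x_{\sigma(i)},\ \sum_{j<i}n_{\sigma(j)}x_{\sigma(j)}\Big).$$

Let $h=\max_\sigma h_\sigma$. Each $h_\sigma$ is convex, and the key step (Lemma 1) is that no other staircase has more work than $h$. So $h$ is both a bound given by chains of users and a convex function, from which an envy-free rule can be built. Its value at the all-ones profile is

$$\Lambda=\sum_{s=1}^S\Big(1-\frac{N_{s-1}}{n_s}\log\frac{N_s}{N_{s-1}}\Big),\tag{1}$$

where the first term is $1$.

### 4.2 The STAIR algorithm

STAIR offers every user the same menu

$$K=\{g\in\mathbb R_+^S:\ \langle g,x\rangle\le h(x)\ \text{ for all }x\in\mathbb R_+^S\}.$$

For $y\in\mathbb R^S_+$, let $g(y)$ be a maximizer of $\langle g,y\rangle$ over $K$, chosen so that $g_s(y)=0$ whenever $y_s=0$. Let $w_s=n_s/N_S$.

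> **Algorithm 1: STAIR.** *Input:* the category averages $x$ of one user.
>
> 1. If abstention is allowed, set $p=g(x)/\Lambda$.
> 2. Otherwise, set $y_s=\max(x_s-\langle w,x\rangle,0)$ for each $s$, and
> $$p=\frac{g(y)}{\Lambda+1}+\Big(1-\frac{\|g(y)\|_1}{\Lambda+1}\Big)w .$$
> 3. Spread the mass $p_s$ uniformly over $\mathcal A_s$.

With equal sizes, $g(y)$ has a closed form and is computed in time $O(S\log S)$. For $y\ne0$, sort so that $y_1\ge\dots\ge y_S$, and let $t_j=y_j/(y_1+\dots+y_j)$. Then we can take

$$g_i(y)=t_i+\sum_{j>i}\big(t_j+\log(1-t_j)\big).\tag{2}$$

### 4.3 Analysis

**Theorem 1.** *For all category sizes,*

$$c^\circ(0)=\frac1\Lambda\qquad\text{and}\qquad\frac1{\Lambda+1}\le c^*(0)\le\frac1\Lambda .$$

*STAIR is envy-free on every population. It is $1/\Lambda$-equitable with abstention and $1/(\Lambda+1)$-equitable without. When the sizes are equal,*

$$\Lambda=\log\frac{S!\,e^S}{S^S}=\tfrac12\log(2\pi S)+O(1/S).$$

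The upper bounds apply even to systems that know the whole population and choose all policies jointly. With abstention, such coordination therefore gains nothing in the worst case.

The sizes matter greatly. If $n_s=n^s$ and $n\to\infty$, every term of (1) tends to one, so $\Lambda\to S$. Categories of very different sizes make the loss linear in $S$ instead of logarithmic.

The same argument gives the exact price paid by users.

**Corollary 1 (Utility).** *Suppose that each item is its own category and that abstention is allowed. Let $c,\beta\in[0,1]$. Every population admits an envy-free, $c$-equitable system with $u^m(\pi^m)\ge\beta\max_a\rho^m(a)$ for all $m$ if and only if*

$$c\Lambda\le1\qquad\text{and}\qquad\beta\le1-c(\Lambda-1).$$

The binding case is a user who likes a single item. Equity asks nothing of her, but she must be served worse so that others do not envy her.

Preferences are often modeled with few latent factors. In that case the optimal guarantee over all catalogues needs no personalization.

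**Proposition 1 (Low rank).** *If the relevance matrix has rank at most $d$, some policy common to all users is $1/d$-equitable, and hence envy-free. For every $c>1/d$, there are a catalogue and a population of rank at most $d$ with no envy-free, $c$-equitable system, even with abstention.*

### 4.4 Relaxed criteria

Audits certify relaxations of envy-freeness, so one may hope that an audited system can offer more equity. We first relax the amount of envy.

**Theorem 2 (Approximate criterion).** *For all category sizes and all $\epsilon\in[0,1]$,*

$$\epsilon+\frac{1-\epsilon}{\Lambda+1}\le c^*(\epsilon)\le c^\circ(\epsilon)\le4\epsilon+\frac9\Lambda .$$

*In particular, both quantities are $\Theta(\epsilon+1/\Lambda)$.*

We next relax the number of users and comparisons. The chain behind Theorem 1 is fragile, since it only compares neighbors. Nevertheless, the obstruction survives.

**Theorem 3 (Probabilistic criterion).** *Suppose that the sizes are equal, and let $\gamma,\lambda\in[0,1]$.*

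- *If $\gamma+\lambda\ge1$, every population admits a $1$-equitable, $(0,\gamma,\lambda)$-envy-free system.*
- *Suppose that $\eta=1-\gamma-\lambda>0$, $S\ge6$ and $0\le\epsilon\le1/4$. Let $\tau=\frac4\eta\log\frac8\eta$ and $R=\lfloor\log_4\min(3S/4,\,1/\epsilon)\rfloor$. There are arbitrarily large populations on which every $c$-equitable, $(\epsilon,\gamma,\lambda)$-envy-free system, even with abstention, satisfies $c\le36\tau^2/R$.*

For fixed $\gamma,\lambda$ and $\epsilon\le1/S$, the best guarantee is thus $1$ when $\gamma+\lambda\ge1$, and $\Theta(1/\log S)$ otherwise. For example, we may exempt 49% of users and let all the others envy half of the population, and the order of the loss is unchanged. The statement is asymptotic, and its constants are not optimized.

## 5 Numerical illustration

The table evaluates the formulas above for equal sizes. The last row is the catalogue size in the experiments of Do et al. (2022), with one category per item.

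| $S$ | Optimum with abstention | STAIR guarantee without abstention | Harmonic rule |
|---|---|---|---|
| 2 | 0.765 | 0.433 | 0.667 |
| 10 | 0.481 | 0.325 | 0.341 |
| 100 | 0.310 | 0.237 | 0.193 |
| 2500 | 0.207 | 0.171 | 0.119 |

Without abstention, the harmonic rule has the better guarantee for small $S$. As $S$ grows, STAIR becomes asymptotically optimal and the harmonic rule loses a factor of two.

## 6 Conclusion

We measured the conflict between envy-freeness and equity of exposure. It is governed by one constant $\Lambda$, which is the maximal work of a staircase, and it persists under the probabilistic criterion until $\gamma+\lambda=1$.

Our results concern known preferences, one recommended item, and equity imposed for each user. Three questions remain open: the exact value of $1/c^*(0)$ within $[\Lambda,\Lambda+1]$, the joint dependence on $\epsilon$ and $(\gamma,\lambda)$, and the extension to rankings with position bias.

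## A Proofs

### A.1 Useful lemmas

We write $e_s$ for the $s$-th unit vector and $\mathbf 1$ for the all-ones vector. Along a staircase, the total $z=\sum_tn_tx_t$ increases, and $\varphi_s\,dx_s=x_s\,dz/z$. The work is therefore $\int\xi\,dz/z$, where $\xi$ is the current value of the moving coordinate.

**Lemma 1 (Interleaving does not help).** *The maximal work of a staircase to $x$ is $h(x)$.*

*Proof.* We show that if a coordinate moves twice, then some staircase with fewer moves has at least as much work. Repeating this step leads to a staircase whose work is some $h_\sigma(x)$.

Take two successive moves of coordinate $s$, from $a$ to $\theta_0$ and from $\theta_0$ to $b$, and write $n=n_s$. If they are adjacent, merge them. Otherwise they are separated by a block of moves of other coordinates. Let $v\ge0$ be the contribution of the other coordinates to the total before this block, and let $\ell>0$ be the increase of the total during the block. Let $\xi(u)$ be the value of the moving coordinate when the block has increased the total by $u$.

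Replace $\theta_0$ by any $\theta\in[a,b]$. This affects only the two moves and the block, whose combined work is

$$J(\theta)=\int_a^\theta\frac{nt\,dt}{v+nt}+\int_0^\ell\frac{\xi(u)\,du}{v+n\theta+u}+\int_\theta^b\frac{nt\,dt}{v+\ell+nt}.$$

Since $0\le\xi(u)\le v+u$, all integrands are bounded by one, and $J$ is continuous on $[a,b]$. For $\theta\in(a,b)$, put $r=v+n\theta>0$. Then

$$J'(\theta)=\frac{n\theta\ell}{r(r+\ell)}-n\int_0^\ell\frac{\xi(u)\,du}{(r+u)^2},$$

and so

$$\frac{(r+\ell)^2}{n}J'(\theta)=\theta\ell+\frac{\ell^2\theta}{v+n\theta}-\int_0^\ell\xi(u)\Big(1+\frac{\ell-u}{r+u}\Big)^2du .$$

As $\theta$ grows, the first term on the right strictly increases, the second does not decrease, and the integral does not increase. Hence $J'$ changes sign at most once, and only from negative to positive. The maximum of $J$ is therefore attained at $a$ or at $b$, where one of the two moves disappears. ∎

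**Lemma 2 (The menu).** *For every $y\in\mathbb R_+^S$, we have $\max_{g\in K}\langle g,y\rangle=h(y)$, and every maximizer satisfies $g\ge\varphi(y)$. Every $g\in K$ satisfies $\|g\|_1\le h(\mathbf 1)$.*

*Proof.* The function $f(y,z)$ is the perspective of the convex function $u-\log(1+u)$, extended by continuity to $z=0$. It is thus convex and positively homogeneous on $\mathbb R^2_+$. So are all the $h_\sigma$, and so is $h$, on $\mathbb R_+^S$.

By Lemma 1, appending one move to an optimal staircase gives

$$h(y)\ge h(y-te_s)+\int_0^t\varphi_s(y-ue_s)\,du\qquad(0\le t\le y_s).\tag{3}$$

In particular, $h$ is nondecreasing. It follows that $x\mapsto h(x_+)$ is finite, convex and positively homogeneous on $\mathbb R^S$, where $x_+$ is the coordinatewise positive part. Such a function is the support function of the set of linear forms that it dominates.

This set is $K$. Indeed, testing against $-e_s$ shows that a dominated form $g$ is nonnegative. Conversely, $g\in K$ satisfies $\langle g,x\rangle\le\langle g,x_+\rangle\le h(x_+)$. This proves the first claim.

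Let $g$ be a maximizer. If $y_s=0$, then $g_s\ge0=\varphi_s(y)$. If $y_s>0$, then for $0<t<y_s$,

$$h(y-te_s)\ge\langle g,y-te_s\rangle=h(y)-tg_s .$$

Combining this with (3) and letting $t\to0$ gives $g_s\ge\varphi_s(y)$. Finally, $\|g\|_1=\langle g,\mathbf 1\rangle\le h(\mathbf 1)$. ∎

Setting coordinates of $g\in K$ to zero keeps it in $K$, so the maximizer $g(y)$ of Sec. 4.2 exists.

**Lemma 3 (The best order).** *We have $h(\mathbf 1)=\Lambda$. When the sizes are equal, (2) is a valid choice of $g(y)$.*

*Proof.* Both claims follow by exchanging two adjacent moves, which leaves the work of all other moves unchanged. Let $z$ be the total before the two moves.

*First claim.* Consider two categories of sizes $a<b$, each raised from $0$ to $1$. Raising the smaller one first, rather than second, changes the work by $\int_0^{a+b}D(u)\,du/(z+u)$, where

$$D(u)=\begin{cases}\frac{b-a}{ab}\,u&0<u<a,\\[2pt]-\frac ab&a<u<b,\\[2pt]\frac{b-a}{ab}\,(a+b-u)&b<u<a+b.\end{cases}$$

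The function $D$ has integral zero and is symmetric about $(a+b)/2$, so it is orthogonal to affine functions. Subtract from $1/(z+u)$ the affine function that agrees with it at $a$ and $b$. By convexity, the difference has the same sign as $D$. The change in work is therefore nonnegative. So the order of increasing sizes is optimal, and its work is (1).

*Second claim.* By homogeneity of $f$, we may take all sizes equal to one. Consider two coordinates with final values $a\ge b$. Raising the larger one first, rather than second, changes $\xi$ by $0$ on $(0,b)$, by $b$ on $(b,a)$, and by $b-a$ on $(a,a+b)$. This change has integral zero, and is first nonnegative and then nonpositive. Since $1/(z+u)$ decreases, the work does not decrease. Hence $h(y)=h_\sigma(y)$ for the decreasing order $\sigma$.

With $t=y/(y+z)$, the partial derivatives of $f(y,z)$ are $t$ and $t+\log(1-t)$. So (2) is the gradient $g$ of $h_\sigma$ at $y$. By convexity and homogeneity, $\langle g,x\rangle\le h_\sigma(x)\le h(x)$ on $\mathbb R_+^S$, with equality at $x=y$. The argument using (3) shows that $g_s\ge\varphi_s(y)$ when $y_s>0$, and (2) gives $g_s=0$ when $y_s=0$. Thus $g$ lies in $K$ and is a maximizer of the required form. ∎

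### A.2 Proofs of Theorem 1 and Corollary 1

If a policy is uniform within categories and has category exposures $p$, its utility for a user with averages $x$ is $\langle x,p\rangle$.

**STAIR with abstention.** By Lemmas 2 and 3, the vector $p=g(x)/\Lambda$ has mass at most one and satisfies $p\ge\varphi(x)/\Lambda$. Every user receives a favorite element of the common set $K/\Lambda$, so there is no envy.

**STAIR without abstention.** Let $\kappa=1/(\Lambda+1)$ and $\bar x=\langle w,x\rangle$. For $g\in K$, put $P(g)=\kappa g+(1-\kappa\|g\|_1)w$. This is a probability vector, and $P(g)\ge\kappa(g+w)$ because $\|g\|_1\le\Lambda$. Its utility is

$$\langle x,P(g)\rangle=\bar x+\kappa\langle g,x-\bar x\mathbf 1\rangle\le\bar x+\kappa\langle g,y\rangle\le\bar x+\kappa h(y).$$

Both inequalities are equalities for $g=g(y)$, which vanishes wherever $y$ does. So there is no envy.

For equity, let $x\neq0$ and $Z=\sum_tn_tx_t=N_S\bar x$. We have $x_s\le y_s+\bar x$ and $\sum_tn_ty_t\le Z$. Therefore

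$$\varphi_s(x)\le\frac{n_sy_s}{Z}+w_s\le\varphi_s(y)+w_s\le g_s(y)+w_s\le\frac{P_s(g(y))}{\kappa}.$$

**Impossibility.** The case $S=1$ is trivial. For $S\ge2$, fix an integer $T$. We take users whose relevance is constant within each category, with profiles

$$e_1+\dots+e_{s-1}+\tfrac jT\,e_s\qquad(s=2,\dots,S;\ \ j=0,\dots,T-1),$$

followed by the profile $\mathbf 1$. Number them $x^1=e_1,x^2,\dots,x^M=\mathbf 1$ in increasing order.

Consider any envy-free, $c$-equitable system, possibly with abstention, and let $U_m=u^m(\pi^m)$. If $x^{m+1}=x^m+e_s/T$, then

$$U_{m+1}\ge u^{m+1}(\pi^m)=U_m+\frac{\pi^m(\mathcal A_s)}T\ge U_m+\frac cT\,\varphi_s(x^m).$$

Summing over $m$ gives left Riemann sums for the terms $s=2,\dots,S$ of (1). Each integrand is monotone with values in $[0,1]$, so each sum has error at most $1/T$. Hence

$$1\ge U_M\ge U_1+c\Big(\Lambda-1-\frac{S-1}T\Big).\tag{4}$$

Equity gives $U_1=\pi^1(\mathcal A_1)\ge c$. Letting $T\to\infty$ proves $c^\circ(0)\le1/\Lambda$.

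**Equal sizes.** Summation by parts gives

$$\Lambda=S-\sum_{k=1}^{S-1}k\log\frac{k+1}k=S-S\log S+\log S!,$$

and Stirling's formula gives the expansion. ∎

**Corollary 1.** Necessity follows from Theorem 1, and from (4) with $U_1\ge\beta$.

For sufficiency, give each user the exposures $c\,g(x)$, and an additional mass $1-c\Lambda$ on her favorite item. Both components are envy-free, so their sum is too. The sum is $c$-equitable and has mass at most one. Since $h$ is nondecreasing and $h(x_se_s)=x_s$, we have $h(x)\ge\max_sx_s$. The user's utility is thus at least $(c+1-c\Lambda)\max_sx_s$. ∎

### A.3 Proof of Proposition 1

We use a barycentric spanner (Awerbuch and Kleinberg 2008). Normalize each nonzero relevance vector to a distribution $\hat\rho^m$, and let $d'\le d$ be the dimension of their span. Choose $d'$ of these vectors whose determinant, in a basis of the span, has maximal absolute value.

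By Cramer's rule, each $\hat\rho^m$ is a combination of the chosen vectors with coefficients in $[-1,1]$. The chosen vectors are nonnegative, so $\hat\rho^m$ is at most their sum in every coordinate. Their average is therefore a $1/d$-equitable policy for all users.

Conversely, take $S=d$ and $n_s=n^s$, with $n$ large enough that $c\Lambda>1$. The populations used for (4) have rank at most $d$, and for large $T$ they admit no envy-free, $c$-equitable system. ∎

### A.4 Proof of Theorem 2

**Lower bound.** With probability $\epsilon$, use any $1$-equitable policy. Otherwise, use STAIR without abstention. Only the first component can create envy, and utilities lie in $[0,1]$, so the mixture is $\epsilon$-envy-free. It has the stated equity.

**Upper bound.** Let $s_0=0$ and $s_1=1$. For $j\ge1$, let $s_{j+1}$ be the least $s$ with $N_s\ge3N_{s_j}$, as long as one exists. Call the last such index $s_k$.

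The $s$-th term of (1) is at most $1$. For $s\ge2$ it is also at most $\log(N_s/N_{s-1})$, because it equals $\int\xi\,dz/z$ with $\xi\le1$. The terms strictly between $s_j$ and $s_{j+1}$ therefore sum to at most $\log3$, as do the terms after $s_k$. Hence $\Lambda\le k(1+\log3)\le2.1\,k$.

Let block $j$ consist of the categories $s_{j-1}+1,\dots,s_j$. It has at least twice as many items as all earlier blocks together. For $j\le k$, user $j$ has relevance $1$ on the earlier blocks, $1/2$ on block $j$, and $0$ elsewhere. User $k+1$ has relevance $1$ on all $k$ blocks and $0$ elsewhere.

Block $j$ carries at least half of the total relevance of user $j$, so $\pi^j$ gives it mass at least $c/2$. Moreover, $\rho^{j+1}-\rho^j$ is nonnegative and equals $1/2$ on block $j$. Thus $\epsilon$-envy-freeness gives $U_{j+1}\ge U_j+c/4-\epsilon$. Summing gives $1\ge k(c/4-\epsilon)$, so $c\le4\epsilon+4/k\le4\epsilon+9/\Lambda$. ∎

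### A.5 Proof of Theorem 3

**The case $\gamma+\lambda\ge1$.** Give user $m$ the exposures $p^m=\varphi(x^m)$, spread uniformly within categories. If $x^m=0$, use the uniform distribution; such a user envies nobody.

The sizes are equal, so a nonzero $x^m$ is proportional to $p^m$. If $m$ envies $n$, then $\langle p^m,p^n\rangle>\|p^m\|_2^2$, and the Cauchy–Schwarz inequality gives $\|p^n\|_2>\|p^m\|_2$.

Sort the users by decreasing norm. The $j$-th user envies at most $j-1$ others. So the number of users who envy at most $\gamma M$ others is at least $\min(M,\lfloor\gamma M\rfloor+1)\ge\gamma M\ge(1-\lambda)M$.

**The case $\gamma+\lambda<1$.** We may assume that $R\ge2/\eta$, since otherwise the claimed bound exceeds one.

*Step 1: the population.* Form disjoint levels $L_1,\dots,L_R$, where $L_j$ is a union of $4^j$ categories. This is possible because $\sum_{j\le R}4^j\le\frac43\,4^R\le S$.

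A user of type $i\in[R]$ has relevance $2^{-j}$ on $L_j$ for $j<i$, relevance $2^{-i-1}$ on $L_i$, and $0$ elsewhere. Take any multiple $M\ge\tau$ of $R$, with $M/R$ users of each type. Write $i(m)$ for the type of user $m$. Two properties hold.

(a) For a user of type $i$, the share of $L_i$ is $2^{i-1}/(2^{i-1}+\sum_{j<i}2^j)\ge1/3$. Her policy therefore gives $L_i$ mass at least $c/3$.

(b) If $i(n)>i(m)=i$, then $\rho^n-\rho^m$ is nonnegative. It equals $2^{-i-1}$ on $L_i$, is at most $2^{-j}$ on $L_j$ for $j\ge i$, and vanishes on all other items.

Define $W(i,n)=\sum_{j\ge i}2^{i-j}\pi^n(L_j)$. Each policy has mass at most one, so

$$\sum_{i=1}^RW(i,n)\le2\qquad\text{for every user }n.\tag{5}$$

*Step 2: cycles without envy are costly.* Let $G$ be the set of users who $\epsilon$-envy at most $\gamma M$ users, so that $|G|\ge(1-\lambda)M$. For $m,n\in G$, draw an arc $m\to n$ if their types differ and $m$ does not $\epsilon$-envy $n$. Every vertex has out-degree at least $|G|-\gamma M-M/R\ge\eta M/2$.

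Let $m_1\to\dots\to m_r\to m_{r+1}=m_1$ be a simple cycle, labeled so that $i=i(m_1)$ is its smallest type. Summing along the arcs gives

$$\sum_{l=1}^r\langle\rho^{m_l},\pi^{m_l}-\pi^{m_{l+1}}\rangle\ge-r\epsilon .$$

The differences of policies sum to zero, so we may subtract $\rho^{m_1}$ from every relevance vector:

$$\sum_{l=1}^r\langle\rho^{m_l}-\rho^{m_1},\pi^{m_l}\rangle\ \ge\ \sum_{l=1}^r\langle\rho^{m_l}-\rho^{m_1},\pi^{m_{l+1}}\rangle-r\epsilon .$$

By (b), the left side is at most $2^{-i}\sum_{l\ge2}W(i,m_l)$, and every inner product on the right is nonnegative. Since $i(m_r)>i$, properties (a) and (b) show that the term $l=r$ on the right is at least $2^{-i}c/6$. Hence

$$\frac c6\le\sum_{l=2}^rW\big(i(m_1),m_l\big)+r\epsilon\,2^R.\tag{6}$$

*Step 3: a small random set contains a cheap cycle.* Form a set $B$ by including each user of $G$ independently with probability $q=\tau/M$.

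The probability that $B$ is empty is at most $e^{-\eta\tau}$. The probability that some member of $B$ has no out-neighbor in $B$ is at most $\tau e^{-\eta\tau/2}$. We have $e^{-\eta\tau/2}=\eta^2/64$ and $\tau\le12/\eta^2$, so these probabilities sum to at most $13/64$. With probability at least $1/2$, therefore, $B$ contains a cycle.

On that event, (6) shows that the nonnegative random variable

$$Y=\sum_{m,n\in B,\ m\ne n}W\big(i(m),n\big)+|B|\,\epsilon\,2^R$$

is at least $c/6$. So $\mathbb E[Y]\ge c/12$. On the other hand, (5) and $\epsilon\le4^{-R}$ give

$$\mathbb E[Y]\le q^2\cdot M\cdot\frac MR\cdot2+\tau\,2^{-R}\le\frac{3\tau^2}R .$$

Therefore $c\le36\tau^2/R$. ∎
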